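# A Short Proof that Exponential Histograms Can Be Aggregated

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Exponential histograms count the recent arrivals of a data stream with bounded relative error. Papapetrou, Garofalakis and Deligiannakis showed that any number of time-based histograms with error $\epsilon$ can be aggregated by replaying their buckets into a new histogram with error parameter $\epsilon'$. The result has relative error at most $\epsilon+\epsilon'+\epsilon\epsilon'$. We give a shorter proof of this theorem, for the same algorithm and with the same bound. The replay needs no error analysis of its own, because the *exact* count of the replayed stream equals the sum of the *estimates* of the input histograms. The theorem is therefore the accuracy guarantee of a single histogram, used twice. We also prove that guarantee, so the argument is self-contained.

## 1. INTRODUCTION

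Monitoring systems often observe data at many sites and care only about a *sliding window* of recent events. Since shipping every event is too expensive, each site keeps a small synopsis, and the synopses are combined on their way to a coordinator. The *ECM-sketch* of Papapetrou, Garofalakis and Deligiannakis [9] was designed for this setting. It is a Count-Min sketch [4] whose counters are exponential histograms [5].

The main theorem of [9], its Theorem 4, says that these counters can be aggregated with little loss of accuracy. The algorithm *replays* each bucket into a new histogram, placing half of its arrivals at its starting time and half at its ending time. This moves arrivals in time, and the existing arguments bound the damage done by the moves. We observe that there is nothing new to bound: the replay makes exactly the error that the histogram already makes when it answers a query.

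*Example:* Suppose a bucket holds 8 arrivals, starts at time 10 and ends at time 20. Consider the queries that begin at times 5, 15 and 25. The histogram counts all of the bucket, half of it and none of it, giving 8, 4 and 0. The replay puts four arrivals at time 10 and four at time 20. Counting these exactly also gives 8, 4 and 0. □

**Our Contributions.**

• **Aggregation from One Identity.** We prove the aggregation theorem using only this observation and the accuracy of a single histogram. The aggregation argument does not locate a boundary bucket, count misplaced arrivals, or use the bucket invariant.

• **Consequences.** Since the argument uses only the accuracy of its inputs, it applies unchanged to repeated aggregation. We also recover the point-query and inner-product guarantees of ECM-sketches, before and after aggregation, from one calculation.

## 2. RELATED WORK

**Sliding-Window Synopses.** Exponential histograms and their accuracy analysis are due to Datar et al. [5]. Gibbons and Tirthapura [7] introduced waves and studied sliding windows over distributed streams. It is standard that a coordinator can add local estimates without increasing their relative error; see, e.g., Chan et al. [2].

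**Earlier Proofs of the Aggregation Theorem.** The closest work is [9] itself, which gives two arguments. (A journal version appeared as [10]. Our comparison and theorem numbers refer to the conference text only.) The formal proof separates two kinds of error in the aggregate. It controls one by two lemmas on "out-of-order bits", and the other by combining those lemmas with the bound of [5].

The informal argument in Section 5.1 of [9] is the simplest earlier one that we know. It views the algorithm as reconstructing a stream and then summarizing it, and we take this view and the closing arithmetic from there. It cites the histogram guarantee for the second stage, but analyzes the first stage afresh: it finds the bucket cut by the query, bounds the true count from both sides, compares it with the reconstructed count, and applies the invariant. Our contribution is to remove that analysis. Both earlier arguments need the guarantee of [5] *and* an error bound for the replay, whereas ours needs only the former.

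**Mergeable Summaries.** A window count is a rank in the reversed order of time, so quantile summaries are close relatives. Two ideas used here are familiar from that area. One is to combine summaries without loss and then compress the result, as in the merge-and-prune algorithms of Greenwald and Khanna [8] and Zhang and Wang [11]. The other is to regard a summary as a surrogate data set on which queries are answered exactly [1, 3]. Randomized relative-error summaries can even be merged without any growth in error [3, 6], but these are different data structures.

## 3. PRELIMINARIES

A *stream* $S$ is a finite sequence of arrivals (true bits) with nondecreasing timestamps. Ties are allowed. At time $t$, the window is $(t-N,t]$. A *query* is given by its starting time $q$ in the window, and an arrival is *in range* if its timestamp is at least $q$.

| Notation | Description |
|---|---|
| $S(q)$ | Number of arrivals of stream $S$ in range |
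| $EH(q)$ | Estimate returned by histogram $EH$ |
| $C_j,\ s_j,\ e_j$ | Size, starting time and ending time of bucket $j$ |
| $P_j$ | Total size $C_1+\dots+C_{j-1}$ of the newer buckets |

**Table 1: Notation.**

**Exponential Histograms.** We follow the description in [9]. A histogram divides its stream into *buckets* of consecutive arrivals, numbered from the newest. The ending time $e_j$ is the timestamp of the last arrival in bucket $j$, and the starting time is $s_j=e_{j+1}$. Buckets that end before the window are discarded. The starting time of the oldest remaining bucket may be any time before the window, or any time no later than its first arrival.

A histogram with error parameter $\epsilon$ maintains the invariant

$$\lfloor C_j/2\rfloor\le\epsilon\,(1+P_j)\qquad\text{for all } j. \tag{1}$$

Each arrival opens a bucket of size one, and adjacent buckets are fused only if the result satisfies (1). The schedule of fusions matters for space but plays no role here. The estimate $EH(q)$ is the sum over all buckets of

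$$\begin{cases} C_j & \text{if } q\le s_j,\\ \lceil C_j/2\rceil & \text{if } s_j<q\le e_j,\\ 0 & \text{if } e_j<q.\end{cases} \tag{2}$$

In [9], halves are written without rounding, and the invariant stated there implies (1). The usual bucket sizes are powers of two, so rounding affects only buckets of size one. Such a bucket has to be counted whole at its ending time, since otherwise a stream with a single arrival would already have relative error at least $1/2$.

FACT 1 (Datar et al. [5]). *A histogram $EH$ of any stream $S$, with error parameter $\epsilon$, satisfies $|EH(q)-S(q)|\le\epsilon S(q)$ for every query $q$.*

PROOF. Discarded buckets have no arrivals in range, and the first and last cases of (2) are exact. The intervals $(s_j,e_j]$ are disjoint, so at most one bucket $j$ falls in the middle case. If there is one, it has $y$ arrivals in range, where $1\le y\le C_j$ and $S(q)=P_j+y$. The error is then

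$$\bigl|\lceil C_j/2\rceil-y\bigr|\le\lfloor C_j/2\rfloor\le\epsilon(1+P_j)\le\epsilon S(q).\qquad\square$$

## 4. ORDER-PRESERVING AGGREGATION

Given streams $S_1,\dots,S_n$, let $S_\oplus$ consist of all their arrivals in timestamp order. Thus $S_\oplus(q)=\sum_i S_i(q)$. We first treat a single counter for $S_\oplus$ and then a whole sketch.

### 4.1 Aggregation of Exponential Histograms

The algorithm of [9] receives a histogram $EH_i$ of each stream $S_i$. For each input bucket, with size $C$, starting time $s$ and ending time $e$, it creates $\lfloor C/2\rfloor$ arrivals at time $s$ and $\lceil C/2\rceil$ arrivals at time $e$. Let $T$ be the stream of all these arrivals in timestamp order. The output $EH_\oplus$ is obtained by inserting $T$ into an empty histogram.

THEOREM 1 (Theorem 4 of [9]). *Let $EH_1,\dots,EH_n$ be time-based exponential histograms over a common window, each with error parameter $\epsilon$. Let $EH_\oplus$ be built as above with error parameter $\epsilon'$. Then every query $q$ in the window satisfies*

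$$|EH_\oplus(q)-S_\oplus(q)|\le(\epsilon+\epsilon'+\epsilon\epsilon')\,S_\oplus(q).$$

PROOF. Of the arrivals created for a bucket, all $C$ are in range if $q\le s$, exactly $\lceil C/2\rceil$ are if $s<q\le e$, and none are if $e<q$. This is the query rule (2), so

$$T(q)=\sum_i EH_i(q). \tag{3}$$

Write $x=S_\oplus(q)$. Summing Fact 1 over the inputs gives $|T(q)-x|\le\epsilon x$. Since $EH_\oplus$ is a histogram of $T$, Fact 1 also gives $|EH_\oplus(q)-T(q)|\le\epsilon'T(q)\le\epsilon'(1+\epsilon)x$. Adding the two bounds proves the theorem. □

Fact 1 is itself a special case of the theorem: if every arrival has its own site, we may take $\epsilon=0$, and then $T=S_\oplus$. So every proof of the theorem establishes or cites Fact 1. Ours adds only (3) and the triangle inequality.

**Multi-level Aggregation.** Identity (3) holds regardless of how the input histograms were produced. Hence, if their estimates have relative error $\eta$ with respect to the original streams, the same proof gives the output relative error $(1+\eta)(1+\epsilon')-1$. With parameter $\epsilon$ everywhere, $L$ levels of aggregation have error at most

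$$(1+\epsilon)^{L+1}-1. \tag{4}$$

**Tightness.** Neither Theorem 1 nor (4) can be improved using invariant (1) alone. Take one stream with $x\ge1/\epsilon$ arrivals in range and sufficiently many older arrivals in the window. Form $x-1$ buckets of size one, then a bucket of size $2\lfloor\epsilon x\rfloor$, then buckets of size one again. This satisfies (1), and the estimate is $x-1+\lfloor\epsilon x\rfloor=(1+\epsilon)x-O(1)$. By (3), the replay has exactly that many arrivals in range, so the construction can be repeated on it with the next error parameter. Both bounds are approached as $x\to\infty$.

The discussion following the theorem in [9] states the multi-level bound $L\epsilon(1+\epsilon)+\epsilon$. This equals (4) for $L=1$ and agrees with it to first order in $\epsilon$. For $L\ge2$ it is smaller than (4), so it does not follow from the invariant, and we do not claim it.

### 4.2 Composability of ECM-Sketches

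Now let each arrival carry an item. An ECM-sketch has $d=\lceil\ln(1/\delta)\rceil$ rows of $w=\lceil \mathrm{e}/\epsilon_{cm}\rceil$ histograms, where $\mathrm{e}$ is Euler's number. In row $j$, an arrival of item $u$ is inserted into histogram $h_j(u)$. The hash functions $h_j$ are independent, and each makes two distinct items collide with probability at most $1/w$. Sketches that share their hash functions are aggregated cell by cell.

Fix a query range, and let $a$ and $b$ be the nonzero frequency vectors of two streams in that range. There are two kinds of query.

- A *point query* asks for $v=a_u$. The estimate of row $j$ is that of its cell $h_j(u)$. Put $k=1$ and $M=\|a\|_1$.
- An *inner-product query* asks for $v=\sum_u a_ub_u$. The estimate of row $j$ is the inner product of the cell estimates in that row of the two sketches. Put $k=2$ and $M=\|a\|_1\|b\|_1$.

In both cases the answer $\hat v$ is the smallest row estimate.

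THEOREM 2. *Suppose that, for every choice of hash functions, every cell estimate has relative error at most $\eta$. Then, with probability at least $1-\delta$,*

$$|\hat v-v|<\bigl((1+\eta)^k(1+\epsilon_{cm})-1\bigr)M.$$

PROOF. See the appendix. □

For a single sketch whose histograms have parameter $\epsilon$, Fact 1 gives $\eta=\epsilon$. The cases $k=1$ and $k=2$ are then Theorems 1 and 2 of [9]. For an aggregated sketch, our Theorem 1 gives $\eta=\epsilon+\epsilon'+\epsilon\epsilon'$, which yields the guarantee for exponential histograms in Section 5.3 of [9]. We do not revisit that paper's results on randomized waves or frequent items.

## 5. CONCLUSIONS

The rule for replaying an exponential histogram coincides with the rule for querying it. Aggregation therefore adds the local estimates exactly and then approximates the sum once more. This accounts for the whole bound $\epsilon+\epsilon'+\epsilon\epsilon'$, with no separate analysis of the arrivals that the replay displaces.

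## APPENDIX

PROOF OF THEOREM 2. Let $\hat G_j$ be the estimate of row $j$, and let $G_j$ be the value it would have with exact counters. We begin with the Count-Min argument of [4].

The difference $G_j-v$ is a sum of nonnegative collision terms. For a point query, these are the $a_z$ with $z\ne u$ and $h_j(z)=h_j(u)$. For an inner product, they are the $a_ub_z$ over all such ordered pairs $(u,z)$. In either case its expectation is at most $M/w\le\epsilon_{cm}M/\mathrm{e}$. By Markov's inequality and the independence of the rows, with probability at least $1-\mathrm{e}^{-d}\ge1-\delta$ some row has $G_j<v+\epsilon_{cm}M$. Assume that this happens.

Put $\gamma=(1+\eta)^k-1$. Each $G_j$ is a sum of products of $k$ nonnegative counters, so $|\hat G_j-G_j|\le\gamma G_j$. Every row also has $\hat G_j\ge0$ and $G_j\ge v$. Hence

$$(1-\gamma)v\le\hat v<(1+\gamma)(v+\epsilon_{cm}M).$$

Since $v\le M$, it follows that

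$$|\hat v-v|<\bigl(\gamma+(1+\gamma)\epsilon_{cm}\bigr)M=\bigl((1+\eta)^k(1+\epsilon_{cm})-1\bigr)M.\qquad\square$$
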